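# Single-Stage Proximal Inference: A Classification of Losses and Their Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal inference identifies causal effects under unmeasured confounding through a *bridge function*, which solves a conditional moment restriction. The simplest way to learn this function is to minimize one loss, with no first-stage model and no adversary. Neural Maximum Moment Restriction (NMMR) does so with a U-statistic built from a kernel chosen in advance. We determine all the alternatives to this loss. Among continuous losses on pairs of observations, the kernel U-statistic is the only one whose expectation is always minimized by the true bridge. We also classify such losses on $m$ observations and show that no nontrivial one is convex in the predictions. We then find the statistical price of using a single stage. When one unknown coordinate of a $d$-dimensional proxy is informative, the best loss of even order $m$ needs $\Theta(md^{1/m})$ observations, while two stages need $O(\log d)$. With Gaussian proxies and a scalar confounder, every consistent pairwise loss needs exponentially many observations, while two stages need $O(d\log d)$. A higher-order version of NMMR attains the first bound. It matches the standard guarantee for adversarial training once $m$ reaches the logarithm of the number of critics.

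## 1 Introduction

An observational study of a treatment $A$ and an outcome $Y$ usually targets the average causal effect (ACE), $\mathbb E[Y^{a'}]-\mathbb E[Y^a]$. Adjusting for covariates $X$ generally fails to recover it when a confounder $U$ is left out. *Proximal inference* [2, 3] allows for such a confounder, provided two proxies of it, $Z$ and $W$, are recorded. The ACE is then computed from a bridge function $h$ satisfying $\mathbb E[Y-h(A,W,X)\mid A,X,Z]=0$.

Methods for learning $h$ fall into three groups. Two-stage methods first learn how $W$ depends on $Z$. Adversarial methods train $h$ against a critic that searches for violated moments. *Single-stage* methods train $h$ and nothing else, so they can be run like supervised learning. Kompa et al. [1] proposed training a neural network on the pairwise loss

$$L_h(o,o')=\big(y-h(a,w,x)\big)\big(y'-h(a',w',x')\big)\,k\big((a,x,z),(a',x',z')\big).\tag{1}$$

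Averaging (1) over distinct pairs gives their method NMMR-U. Including the diagonal gives NMMR-V.

Their aim was to escape pre-specified kernels, yet the kernel $k$ remains. Could a better loss remove it? NMMR-U is unbiased and NMMR-V is convex in the predictions. Could one loss be both? And can any single-stage loss use a high-dimensional proxy as efficiently as two stages do?

In this work we answer these questions. Call a loss *proper* if the true bridge always minimizes its expectation. Our contributions are as follows.

- We prove that (1) is the only proper pairwise loss, and that no loss on single observations can learn the bridge. We classify the proper losses for every batch size $m$ (Theorem 1).
- We show that no nontrivial proper loss is convex in the predictions, or is minimized by fitting each batch exactly (Corollary 2).
- We give a proper loss of every even order, with a guarantee for arbitrary hypothesis classes (Theorem 3).
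- We find the sample complexity of the best order-$m$ loss in a sparse proxy model, up to universal constants. The lower bound covers all losses, proper or not (Theorem 4).
- We prove a curse of dimensionality for all proper pairwise losses in a model whose first stage is a linear regression (Theorem 5).

## 2 Background: Proximal Inference

An observation is $O=(A,W,X,Y,Z)$, with $Y\in\mathbb R$, $W\in\mathbb R^{d_W}$ and $Z\in\mathbb R^d$. The variables $A$ and $X$ lie in arbitrary Euclidean sets. We write $V=(A,W,X)$ for the input of the bridge and $T=(A,X,Z)$ for the conditioning variables. Lowercase letters denote realizations, and $e_h(o)=y-h(v)$ is the residual. We use the identifying assumptions of [1].

**Assumption 1.** $Y\perp Z\mid A,U,X$ and $W\perp(A,Z)\mid U,X$.

**Assumption 2.** Given $(A,X)$, $Z$ is complete for $U$ and for $W$, and $W$ is complete for $Z$.

Here "$Z$ is complete for $U$" means that a square-integrable $f(U)$ whose conditional mean given $Z$ is zero must itself be zero. A *bridge* is a solution $h^*$ of

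$$\mathbb E[e_{h^*}(O)\mid T]=0.\tag{2}$$

Under these assumptions it is unique. With latent exchangeability and positivity, $\mathbb E[Y^a]=\mathbb E[h^*(a,W,X)]$ [2].

Let $\mathcal H_0$ be a class of continuous functions of $v$ that can interpolate any values at finitely many points. The class of all ReLU networks is an example. A *loss of order $m$* assigns to each $h\in\mathcal H_0$ a continuous symmetric function $L_h(o_1,\dots,o_m)$. Its dependence on $h$ is unrestricted. The loss is *local* if it depends on $h$ only through the predictions $h(v_1),\dots,h(v_m)$. It is *trivial* if it does not depend on $h$. Its risk is
$$R(h)=\mathbb E L_h(O_1,\dots,O_m)$$
for independent observations. This is the objective that stochastic gradient descent with batches of size $m$ follows.

Call a law *regular* if it has compact support, $(W,Z)$ has a density, and Assumptions 1 and 2 hold.

**Definition.** A loss is *proper* if $R(h^*)\le R(h)$ for all $h\in\mathcal H_0$, under every regular law with a bridge $h^*\in\mathcal H_0$.

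This is Fisher consistency, required only where the bridge is identified.

## 3 Related Work

Miao et al. [2] established proximal identification. Two-stage estimators were developed with linear features [3], kernels [4] and neural networks [5]. Adversarial estimators were studied in [6, 7]. Ghassami et al. [8] construct a debiased loss, which needs estimated nuisance functions and so is not single-stage.

Lavergne and Patilea [9] studied the criterion (1) for parametric models. It reappeared as a kernel loss for the Bellman equation [10] and as maximum moment restriction (MMR) [11, 12], and entered proximal inference in [4, 1]. Li et al. [13] recently noted that deleting the diagonal can distort the optimization landscape. These papers analyze one given loss. We know of no earlier description of all valid losses for (2), and no lower bound that covers them all.

Such descriptions exist for regression. Savage [14] showed that the proper losses for a mean are the Bregman losses, and Dimitriadis et al. [15] characterize M-estimators of conditional functionals. Casalaina-Martin et al. [16] introduced multi-observation losses, and we follow them in viewing a risk as a polynomial in the law. Lemma 6 uses the idea of Canay et al. [17] that complete laws are dense.

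Our rates connect two known regimes for linear models with $d$ instruments. Quadratic statistics operate at $n\asymp\sqrt d$ [18], and sparse first stages at $n\asymp\log d$ [19]. The statistic of Section 4 was proposed for high-dimensional testing by He et al. [20]. We use it as a training loss.

Our lower bounds are related to the low-degree method [21], which compares the mean of a statistic with its standard deviation. Minimizing a loss requires control of the statistic's *sign*. Diakonikolas et al. [22] obtain such control for polynomial tests in non-Gaussian component analysis. The near-orthogonality of periodic ridge functions, used in Theorem 5, was exploited by Shamir [23].

## 4 Our Method: Higher-Order Maximum Moment Restriction (HMMR)

Fix continuous critics $g_1,\dots,g_K$ of $t$ and an even integer $m$. Define

$$L_h(o_1,\dots,o_m)=\sum_{k=1}^K\prod_{i=1}^m e_h(o_i)g_k(t_i),\qquad R(h)=\sum_{k=1}^K\big(\mathbb E[e_h(O)g_k(T)]\big)^m .$$

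The risk is nonnegative and vanishes at a bridge, so the loss is proper. For $m=2$ it is (1) with the kernel $\sum_k g_k(t)g_k(t')$. As $m$ grows, $R(h)^{1/m}$ approaches the adversarial objective $\max_k|\mathbb E[e_hg_k]|$.

For $b\in\mathbb R^n$ and $n\ge m$, let $S_m(b)=\binom nm^{-1}\sum_{|I|=m}\prod_{i\in I}b_i$. The empirical risk is the U-statistic

$$\hat R(h)=\sum_{k=1}^K S_m\big(e_h(O_1)g_k(T_1),\dots,e_h(O_n)g_k(T_n)\big).\tag{3}$$

The recursion for elementary symmetric polynomials computes it in $O(nmK)$ operations, without a kernel matrix. Table 1 compares HMMR with the alternatives.

**Table 1.** Observations needed on the benchmarks of Section 6. The last column treats $m$ as fixed.

| Method | Stages | Sparse benchmark | Gaussian benchmark |
|---|---|---|---|
| NMMR-U with the best kernel | 1 | $\Theta(\sqrt d)$ | $e^{\Theta(d)}$ |
| HMMR of order $m$ | 1 | $\Theta(md^{1/m})$ | $e^{\Theta(d/m)}$ |
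| Learned first stage | 2 | $O(\log d)$ | $O(d\log d)$ |

## 5 Consistency of Single-Stage Losses

In this section we identify every proper loss and then bound the error of HMMR. Proofs are in Appendix A.

**Theorem 1.** *A loss of order $m$ is proper if and only if there are continuous functions $L_0$, not depending on $h$, and $k_h$ such that*

$$L_h(o_1,\dots,o_m)=L_0(o_1,\dots,o_m)+\sum_{i<j}e_h(o_i)\,e_h(o_j)\,k_h\big(t_i,t_j;(o_l)_{l\ne i,j}\big),\tag{4}$$

*and the sum has nonnegative expectation under every compactly supported law. In particular:*

*(a) Every proper loss of order one is trivial.*

*(b) A loss of order two is proper if and only if $L_h(o,o')=L_0(o,o')+e_h(o)e_h(o')k_h(t,t')$, where each $k_h$ is a positive semidefinite kernel. If the loss is local, $k_h$ does not depend on $h$.*

The definition of a proper loss mentions neither kernels nor residuals, and it assumes no smoothness in $h$. All of the structure in (1) is therefore forced. A local pairwise loss cannot replace the residuals by a robust transformation of them. Nor can its kernel look at $W$ or $Y$.

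**Corollary 2.** *A proper loss of any order is trivial if either of the following holds.*

*(a) On every batch, a function that fits the batch exactly minimizes the loss.*

*(b) The loss is local and convex in the predictions.*

Thus the nonconvexity of NMMR-U cannot be removed without introducing bias. Part (a) applies to NMMR-V at every fixed batch size. It also applies to an adversary that is re-optimized within each batch.

When $m\ge3$, equation (4) lets the rest of the batch influence the kernel. HMMR uses this freedom. In expectation, it weights each critic by the $(m-2)$th power of that critic's moment violation.

**Theorem 3.** *Let $\mathcal H$ contain a bridge $h^*$, and suppose $|e_hg_k|\le1$ for all $h\in\mathcal H$ and all $k$. Let $m\le n$ be even, and put*
$$\Delta_n=\sup_{h\in\mathcal H,\;k\le K}\Big|\frac1n\sum_{i=1}^ne_h(O_i)g_k(T_i)-\mathbb E[e_hg_k]\Big|.$$
*With probability at least $1-\delta$, every $h\in\mathcal H$ with $\hat R(h)\le\hat R(h^*)$ satisfies*
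$$\max_k\big|\mathbb E[e_hg_k]\big|\le\Delta_n+14\Big(\frac K\delta\Big)^{1/m}\sqrt{\frac mn}.$$

The term $\Delta_n$ is controlled by Rademacher complexity and also appears for the adversarial estimator. If $m$ is the smallest even integer above $\log(K/\delta)$, the second term is $O(\sqrt{(1+\log(K/\delta))/n})$, as it is for that estimator. For bounded $m$ it grows as a power of $K$. We now show that this growth is unavoidable.

## 6 Benchmarks

### 6.1 Overview of Competing Methods

We study two benchmarks mathematically. Neither uses $X$. Each has an unknown sign $\xi\in\{\pm1\}$ and two known candidates, $h_+$ and $h_-=-h_+$. The true bridge is $h_\xi$, and the other candidate reverses the sign of the ACE.

Assumption 1 holds in both benchmarks, and $Z$ is complete for $U$ and $W$. The remaining part of Assumption 2 fails because $Z$ is richer than $W$. That part serves only to guarantee that a bridge exists, and here the bridge is explicit.

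An *order-$m$ criterion* is any $\hat R(h)$ that is a sum of measurable terms, each depending on $h$ and on at most $m$ of the $n$ observations. This includes U-statistics, V-statistics and minibatch averages of any order-$m$ loss, with any penalty. A criterion *solves* a benchmark if
$$\mathbb P\big(\hat R(h_\xi)<\hat R(h_{-\xi})\big)\ge\tfrac23$$
for all values of the unknown parameters. It may be tailored to the benchmark and to $n$.

This is a weak requirement. It is necessary if the criterion is to work for every hypothesis class containing the bridge. It is also necessary if the held-out loss is to select between trained networks, as in [1].

### 6.2 Sparse Benchmark

Let $A\in\{0,1\}$ be a fair coin. Given $A$, the coordinates of $Z\in\{\pm1\}^d$ are independent with mean $(1-A)/2$. The confounder is $U=Z_j$ for an unknown $j$. An independent fair coin decides whether $W=U$ or $Y^1=\xi U$, and the other of the two variables is an independent uniform sign. Finally, $Y^0=0$. The bridge is $h_\xi(a,w)=\xi aw$, and the ACE is $\xi/8$.

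**Theorem 4.** *There are universal constants $c,C>0$ such that the following hold for all $d\ge2$ and $n\ge m\ge1$.*

*(a) For every order-$m$ criterion, there is a pair $(j,\xi)$ with*
$$\mathbb P\big(\hat R(h_\xi)<\hat R(h_{-\xi})\big)\le\frac12+C\sqrt{\frac{(3en/m)^m}{d}}.$$
*In particular, no such criterion solves the benchmark if $n<c\,md^{1/m}$.*

*(b) For even $m$, HMMR with critics $g_k=az_k/2$ solves it if $n\ge2048\,md^{1/m}$.*

*(c) A two-stage method finds $\xi$ with probability at least $2/3$ if $n\ge C\log d$.*

So HMMR is optimal among all criteria of its order. At any bounded order, one stage needs exponentially more data than two. The gap closes to a constant factor only when $m$ is of order $\log d$.

### 6.3 Gaussian Benchmark

Let $A$ be a fair coin, and let $Z\sim N(0,I_d)$ be independent of it. For an unknown $\theta\in\{\pm1\}^d$, the confounder is $U=\theta^\top Z$ among treated units and $U=\theta^\top Z/\sqrt d$ among untreated units.

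Let $\phi$ be the $2\pi$-periodic triangle wave with $\phi(w)=1-2|w|/\pi$ on $[-\pi,\pi]$. Take independent noise variables $\eta\sim N(0,1)$ and $\varepsilon\sim\mathrm{Unif}[-1,1]$, and set
$$W=U+\sigma\eta,\qquad Y^a=\xi a\,\gamma(U)+\varepsilon,\qquad\gamma(u)=\mathbb E\,\phi(u+\sigma\eta).$$
The bridge is $h_\xi(a,w)=\xi a\,\phi(w)$, and we take $\mathcal H_0$ to contain $h_\pm$. The ACE has sign $\xi$ and is bounded away from zero uniformly in $d$.

Call a criterion *multi-affine of order $m$* if, up to a term that does not depend on $h$,
$$\hat R(h)=\sum_{|I|\le m}b_{I,h}\prod_{i\in I}e_h(O_i).$$
The coefficients may depend on $h$ and on all of $T_1,\dots,T_n$. By Theorem 1, this covers the empirical risk of **every proper pairwise loss**, with any penalty. It also covers kernels tuned or pretrained on $(A,Z)$, and HMMR with any critics.

**Theorem 5.** *For each $m$ there are $\sigma_m,c_m>0$ such that the following hold for $\sigma\ge\sigma_m$ and $d\ge2$. The constant $C$ depends only on $m$ and $\sigma$.*

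*(a) No multi-affine criterion of order $m$ solves the benchmark if $n\le c_me^{d/(4m)}$. In particular, no proper pairwise loss solves it if $n\le c_2e^{d/8}$.*

*(b) For even $m$, HMMR solves it if $n\ge C\,4^{d/m}$.*

*(c) A two-stage method finds $\xi$ with probability at least $2/3$, in time $O(nd)$, if $n\ge Cd\log d$.*

The bridge is a Lipschitz function of a scalar proxy and is known up to sign, so there are no features of $W$ left to learn. The obstacle is the direction $\theta$. A linear regression of $W$ on $Z$ reveals it, but Theorem 1 forbids a proper pairwise loss from using $W$ in this way.

## 7 Conclusion

We have classified the losses that learn a bridge function in a single stage and measured what they cost. The results have several limitations.

- The lower bounds concern constant accuracy and a choice between two candidates. They do not cover objectives that also train an auxiliary model.
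- For $m\ge3$, Theorem 5 covers only multi-affine criteria. Theorem 4 has no such restriction.
- For arbitrary critics, Theorem 3 needs $n$ of order $mK^{2/m}$. We prove the optimal exponent $1/m$ only in the sparse benchmark.
- The cost of HMMR is linear in $K$, so Theorem 5(b) is a statistical guarantee rather than a practical algorithm.

In summary, the loss of NMMR-U is the only consistent pairwise loss, and its pre-specified kernel is unavoidable. For single-stage training to adapt to a rich proxy, the loss must couple many observations at once.

## References

[1] B. Kompa, D. Bellamy, T. Kolokotrones, J. Robins, A. Beam. Deep learning methods for proximal inference via maximum moment restriction. NeurIPS, 2022.

[2] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. Biometrika, 2018.

[3] E. Tchetgen Tchetgen, A. Ying, Y. Cui, X. Shi, W. Miao. An introduction to proximal causal inference. Statistical Science, 2024.

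[4] A. Mastouri et al. Proximal causal learning with kernels: two-stage estimation and moment restriction. ICML, 2021.

[5] L. Xu, H. Kanagawa, A. Gretton. Deep proxy causal learning and its application to confounded bandit policy evaluation. NeurIPS, 2021.

[6] N. Dikkala, G. Lewis, L. Mackey, V. Syrgkanis. Minimax estimation of conditional moment models. NeurIPS, 2020.

[7] N. Kallus et al. Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

[8] A. Ghassami, J. Robins, A. Rotnitzky. Debiased ill-posed regression. arXiv:2505.20787.

[9] P. Lavergne, V. Patilea. Smooth minimum distance estimation and testing with conditional estimating equations. Journal of Econometrics, 2013.

[10] Y. Feng, L. Li, Q. Liu. A kernel loss for solving the Bellman equation. NeurIPS, 2019.

[11] K. Muandet, W. Jitkrittum, J. Kübler. Kernel conditional moment test via maximum moment restriction. UAI, 2020.

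[12] R. Zhang, M. Imaizumi, B. Schölkopf, K. Muandet. Instrumental variable regression via kernel maximum moment loss. Journal of Causal Inference, 2023.

[13] Y. Li, H. Lu, X. Song. Kernel minimum distance estimation and testing with conditional moment restrictions: a unified framework. arXiv:2607.16605.

[14] L. Savage. Elicitation of personal probabilities and expectations. JASA, 1971.

[15] T. Dimitriadis, T. Fissler, J. Ziegel. Characterizing M-estimators. Biometrika, 2024.

[16] S. Casalaina-Martin, R. Frongillo, T. Morgan, B. Waggoner. Multi-observation elicitation. COLT, 2017.

[17] I. Canay, A. Santos, A. Shaikh. On the testability of identification in some nonparametric models with endogeneity. Econometrica, 2013.

[18] A. Mikusheva, L. Sun. Inference with many weak instruments. Review of Economic Studies, 2022.

[19] A. Belloni, D. Chen, V. Chernozhukov, C. Hansen. Sparse models and methods for optimal instruments with an application to eminent domain. Econometrica, 2012.

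[20] Y. He, G. Xu, C. Wu, W. Pan. Asymptotically independent U-statistics in high-dimensional testing. Annals of Statistics, 2021.

[21] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.

[22] I. Diakonikolas, D. Kane, S. Liu, T. Pittas. PTF testing lower bounds for non-Gaussian component analysis. FOCS, 2025.

[23] O. Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.

[24] T. Tao. A Maclaurin type inequality. Preprint, 2023.

[25] R. Dudley. Central limit theorems for empirical measures. Annals of Probability, 1978.

[26] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[27] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters, 2001.

## Appendix A: Proofs

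### A.1 Classification of proper losses

A symmetric function $G$ of $m$ observations extends to a symmetric multilinear form $G(\mu_1,\dots,\mu_m)$ on finitely supported signed measures. Write $G[\mu]=G(\mu,\dots,\mu)$. By polarization, the values $G[\mu]$ for $\mu\ge0$ determine $G$. Let
$$N_h=\Big\{\mu:\ \sum_{o:\,t(o)=t}\mu(o)e_h(o)=0\text{ for every }t\Big\}.$$
A finitely supported law lies in the linear space $N_h$ exactly when $h$ solves (2) under it.

**Lemma 6.** *If $L$ is proper, $f,h\in\mathcal H_0$, and $\mu\in N_f$ is nonnegative, then $L_f[\mu]\le L_h[\mu]$.*

*Proof.* Normalize $\mu$ to be a probability measure. By continuity, it suffices to construct regular laws with bridge $f$ that lie in a common compact set and converge weakly to $\mu$.

Let $t_j=(a_j,x_j,z_j)$, $j\le r$, be the distinct values of $T$ under $\mu$. Choose $M\ge r$ and distinct points $w_1,\dots,w_M$ that include every value of $W$ under $\mu$. Set $z_j=0$ for $j>r$, and fix a small $\epsilon>0$.

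With probability $1-\epsilon$, draw $j$ with probability $\mu(T=t_j)$ and set $(J,A,X)=(j,a_j,x_j)$. Otherwise draw $(J,A,X)$ uniformly from $\{1,\dots,M\}\times\{a_1,\dots,a_r\}\times\{x_1,\dots,x_r\}$.

Given $J=j$, draw a pair $(W_0,e)$ independently of $(A,X)$. If $j\le r$, then with probability $1-\epsilon$ use the $\mu$-law of $(W,e_f)$ given $T=t_j$. In all other cases set $(W_0,e)=(w_j,0)$. Since $\mu\in N_f$, we have $\mathbb E[e\mid J]=0$. The transition matrix from $J$ to $W_0$ is $(1-\epsilon)Q+\epsilon I$ for a fixed matrix $Q$. It is therefore invertible for all small $\epsilon>0$.

Independently, draw $(\zeta,\omega)\in[0,1]^d\times[0,1]^{d_W}$ with density $1+\sum_l\lambda_l\alpha_l(\zeta)\beta_l(\omega)$. Here $\{1,\alpha_l\}$ and $\{1,\beta_l\}$ are the cosine bases, and the $\lambda_l>0$ have a small sum. Each of $\zeta,\omega$ is complete for the other. Choose distinct points $z_j^\epsilon$ within $\epsilon$ of $z_j$, and set
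$$U=Z=z_J^\epsilon+\epsilon'\zeta,\qquad W=W_0+\epsilon'\omega,\qquad Y=f(A,W,X)+e.$$
Take $\epsilon'\le\epsilon$ so small that $Z$ determines $J$ and $W$ determines $W_0$.

Assumption 1 holds by construction, and $Z$ is complete for $U$. Given $(A,X)$, each conditional expectation operator between $W$ and $Z$ is the tensor product of an invertible matrix and an injective operator. Both are therefore injective, which gives Assumption 2. Finally, $f$ is a bridge, and the law converges to $\mu$ as $\epsilon\to0$. ∎

Call a finite set $F$ of observations *$h$-balanced* if each value of $t$ in $F$ occurs with both a positive and a negative residual $e_h$.

**Lemma 7.** *Let $F$ be $h$-balanced. Suppose $G[\mu]\ge0$ for all $\mu\ge0$ on $F$, with equality when $\mu\in N_h$. Then, for signed measures on $F$, $G(\mu_1,\dots,\mu_m)=0$ whenever at least $m-1$ arguments lie in $N_h$.*

*Proof.* Balance gives some $\nu\in N_h$ that is strictly positive on $F$. Every such $\nu$ is a local minimum of the polynomial $G[\cdot]$ on $\mathbb R^F$. Hence $G(\nu,\dots,\nu,\mu)=0$ for every $\mu$. This polynomial identity in $\nu$ holds on a nonempty open subset of $N_h\cap\mathbb R^F$, so it holds on that whole subspace. Polarize in $\nu$. ∎

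**Proof of Theorem 1.** Suppose first that (4) holds with a sum of nonnegative expectation. At a bridge, every term of the sum has mean zero by (2). So the loss is proper.

Now suppose that $L$ is proper. Call a finite set *separated* if its points have distinct values of $w$. Call a tuple separated if the set of its entries is; repeated entries are allowed.

*Step 1: defining $L_0$.* If $f$ and $f'$ both fit a set $F$ exactly, every measure on $F$ lies in $N_f\cap N_{f'}$. Lemma 6 then gives $L_f=L_{f'}$ on $F^m$. So on separated tuples we may define $L_0=L_f$, where $f\in\mathcal H_0$ is any exact fit.

Put $G_h=L_h-L_0$. By Lemma 6, every $\mu\ge0$ with separated support satisfies
$$G_h[\mu]\ge0,\quad\text{with equality if }\mu\in N_h.\tag{5}$$
Any separated set extends to a separated $h$-balanced set, by adding points with new values of $w$. Lemma 7 therefore gives
$$L_0(\nu_1,\dots,\nu_m)=L_h(\nu_1,\dots,\nu_m)\tag{6}$$
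for all $\nu_1,\dots,\nu_m\in N_h$ whose joint support is separated.

*Step 2: $L_0$ extends continuously.* Fix any tuple $\bar o$. Choose distinct points $w_{il}$, for $1\le i\le m$ and $0\le l\le m$, different from all the $\bar w_i$. Choose $f_0,\dots,f_m\in\mathcal H_0$ with
$$f_l(\bar a_i,w_{il'},\bar x_i)=-\mathbf 1\{l=l'\}.$$

For a tuple $o$ near $\bar o$, let $o_{il}=(a_i,w_{il},x_i,0,z_i)$. These points have the same value of $t$ as $o_i$. For each $i$, the matrix $(e_{f_l}(o_{il'}))_{l,l'}$ is close to the identity. So there are signed measures $\pi_{il}$ on $\{o_{i0},\dots,o_{im}\}$, with weights continuous in $o$, such that $\int e_{f_{l'}}\,d\pi_{il}=\mathbf 1\{l=l'\}$. Then $\pi_{il}\in N_{f_{l'}}$ for all $l'\ne l$, and
$$\delta_{o_i}=\nu_i+\sum_{l=0}^me_{f_l}(o_i)\,\pi_{il},\qquad\text{where }\nu_i\in\bigcap_lN_{f_l}.$$

Suppose $o$ is separated, and expand $L_0(\delta_{o_1},\dots,\delta_{o_m})$ by multilinearity. Each term uses at most $m$ of the $m+1$ indices $l$. For an unused index $l$, all arguments of the term lie in $N_{f_l}$. By (6), we may replace $L_0$ by $L_{f_l}$ in that term. The resulting expression is continuous in $o$ near $\bar o$. Separated tuples are dense, so these local extensions agree. They define a continuous symmetric $L_0$ on all tuples.

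*Step 3: the representation.* Statement (5) now holds for every finitely supported $\mu\ge0$. To see this, perturb the atoms so that their values of $w$ are distinct, adjust $y$ to preserve $e_h$, and use continuity. By Lemma 7, $G_h$ vanishes whenever $m-1$ of its arguments lie in $N_h$.

For $t=(a,x,z)$, let $s(t)=(a,0,x,h(a,0,x)+1,z)$, an observation with residual one. Then
$$\nu(o)=\delta_o-e_h(o)\delta_{s(t)}\in N_h.$$
Substitute $\delta_{o_i}=e_h(o_i)\delta_{s(t_i)}+\nu(o_i)$ into $G_h$. Terms with fewer than two factors $\delta_{s(t_i)}$ vanish, which leaves
$$G_h(o_1,\dots,o_m)=\sum_{|I|\ge2}\Big(\prod_{i\in I}e_h(o_i)\Big)\,G_h\Big((\delta_{s(t_i)})_{i\in I},(\nu(o_i))_{i\notin I}\Big).$$
Divide the term indexed by $I$ equally among the pairs $\{i,j\}\subseteq I$. This gives (4) with continuous $k_h$. Nonnegativity extends from finitely supported laws to compactly supported laws by weak approximation.

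*Step 4: orders one and two.* For $m=1$ the sum is empty. For $m=2$,
$$G_h[\mu]=\sum_{t,t'}k_h(t,t')r(t)r(t'),\qquad r(t)=\sum_{o:\,t(o)=t}\mu(o)e_h(o).$$
As $\mu\ge0$ varies, $r$ ranges over all finitely supported functions. So nonnegativity is equivalent to positive semidefiniteness of $k_h$.

Suppose the loss is local. Fix $t$, $t'$, $h$, $h'$ and four distinct points $w_1,\dots,w_4$. Choose $f\in\mathcal H_0$ equal to $h$ at $(a,w_1,x)$ and $(a',w_2,x')$, and equal to $h'$ at $(a,w_3,x)$ and $(a',w_4,x')$. Evaluating (4) on each pair, with nonzero residuals, gives $k_h(t,t')=k_f(t,t')=k_{h'}(t,t')$. ∎

**Proof of Corollary 2.** By continuity, it suffices to show that $G_h=0$ on $F^m$ for each separated set $F$.

(a) Enlarge $F$ so that it is separated and $h$-balanced. Take $\mu\in N_h$ strictly positive on $F$. By hypothesis $G_h\ge0$ on $F^m$, and by (5) $G_h[\mu]=0$. Hence $G_h=0$ on $F^m$.

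(b) Give each $o\in F$ a partner $o'$ with the same $t$ and a new $w$. Let $\mu$ be uniform on the enlarged set. For arbitrary predictions on $F$, choose the predictions at the partners so that $e_h(o')=-e_h(o)$. Then $\mu\in N_h$, so $G_h[\mu]=0$.

Thus a positive combination of convex functions of the predictions on $F$ is identically zero. Each of these functions must be affine. In particular, for every $\mu'\ge0$ on $F$, $G_h[\mu']$ is affine in the predictions. It is also nonnegative and vanishes at an exact fit. So it is identically zero. ∎

### A.2 The guarantee for HMMR

Part (i) of the next lemma follows a standard argument for symmetric means; see [24].

**Lemma 8.** *Let $b\in[-1,1]^n$ have mean $\bar b$. Let $m\le n$ be even and $\tau=\sqrt{m/n}$.*

*(i) $|S_m(b)|\le(\bar b^2+\tau^2)^{m/2}$.*

*(ii) If $|\bar b|\ge5\tau$, then $S_m(b)\ge(\bar b/2)^m$.*

*(iii) In all cases, $S_m(b)\ge(\bar b/2)^m-(6\tau)^m$.*

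*Proof.* (i) By Rolle's theorem, the $(n-m)$th derivative of $\prod_i(x-b_i)$ has real roots $\zeta_1,\dots,\zeta_m$. Comparing coefficients gives $S_l(\zeta)=S_l(b)$ for $l\le m$. By the arithmetic-geometric mean inequality,
$$|S_m(b)|^{2/m}\le\frac1m\sum_l\zeta_l^2=m\bar b^2-(m-1)S_2(b).$$
Now use $S_2(b)\ge\bar b^2-1/(n-1)$ and $(m-1)/(n-1)\le\tau^2$.

(ii) Assume $\bar b>0$. Let $E_l$ be the $l$th elementary symmetric polynomial. We show by induction on $l\le m$ that every vector $b$ with at most $n$ entries in $[-1,1]$, and with sum $s\ge4\sqrt{mn}+l$, satisfies
$$lE_l(b)\ge\tfrac s2E_{l-1}(b)>0.\tag{7}$$

This is clear for $l=1$. Suppose it holds for some $l<m$, and let $s\ge4\sqrt{mn}+l+1$. Apply (7) to the vector $b_{-i}$ with entry $i$ removed. Since $s\ge4l+2$,
$$E_l(b)=E_l(b_{-i})+b_iE_{l-1}(b_{-i})\ge\Big(\frac{s-1}{2l}-1\Big)E_{l-1}(b_{-i})\ge\frac s{4l}E_{l-1}(b_{-i})>0.$$
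Since $s^2\ge8ln$, it follows that
$$(l+1)E_{l+1}(b)=sE_l(b)-\sum_ib_i^2E_{l-1}(b_{-i})\ge\Big(s-\frac{4ln}s\Big)E_l(b)\ge\frac s2E_l(b).$$
This completes the induction. The given vector has $s=n\bar b\ge4\sqrt{mn}+m$. So (7) yields $m!\,E_m(b)\ge(n\bar b/2)^m$, which implies (ii).

(iii) If $|\bar b|\ge5\tau$, use (ii). Otherwise (i) gives
$$(\bar b/2)^m-S_m(b)\le\big((25/4)^{m/2}+26^{m/2}\big)\tau^m\le(6\tau)^m.\qquad∎$$

If $b_1,\dots,b_n\in[-1,1]$ are independent and centered, the products in $S_m(b)$ are orthogonal. Hence
$$\mathbb E\,S_m(b)^2\le\binom nm^{-1}\le\tau^{2m}.\tag{8}$$

**Proof of Theorem 3.** By (2) and (8), $\mathbb E|\hat R(h^*)|\le K\tau^m$. So $\hat R(h^*)\le K\tau^m/\delta$ with probability at least $1-\delta$.

On this event, take any $h$ with $\hat R(h)\le\hat R(h^*)$. Let $\bar b_k$ be the sample mean of $e_hg_k$. Lemma 8(iii) gives
$$\max_k(\bar b_k/2)^m\le\hat R(h)+K(6\tau)^m\le K(7\tau)^m/\delta.$$
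Take $m$th roots and use $|\mathbb E[e_hg_k]|\le|\bar b_k|+\Delta_n$. ∎

### A.3 The sparse benchmark

We use the following standard fact. If $\mathcal F$ is a vector space of functions of dimension at most $N$, the sets $\{f<0\}$ have VC dimension at most $N$ [25]. So, by [26, Theorem 8.3.23], independent $\Omega_1,\dots,\Omega_d$ with common law $Q$ satisfy
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1d\sum_{j=1}^d\mathbf 1\{f(\Omega_j)<0\}-Q(f<0)\Big|\le C\sqrt{N/d}\tag{9}$$
for a universal $C\ge1$. We apply it with the $d$ coordinates of the proxy playing the role of the sample.

**Proof of Theorem 4.** (a) Condition on the treatments, whose law does not depend on $(j,\xi)$. Let $\mathbf Z$ be the $n\times d$ matrix of proxies, and let $\Omega=(W_i,Y_i)_{i\le n}$. Write
$$D(\Omega,\mathbf Z)=\hat R(h_+)-\hat R(h_-).$$

Each pair $(W_i,Y_i)$ takes at most four values. Let $\mathcal F$ be the span of the functions of $\Omega$ that involve at most $m$ units. Then $D(\cdot,\mathbf Z)\in\mathcal F$ for every $\mathbf Z$, and
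$$\dim\mathcal F\le\sum_{l\le m}3^l\binom nl\le(3en/m)^m=:N.$$

Fix $\xi$ and draw $\mathbf Z$. For every $j$, use fresh randomness to generate the vector $\Omega_j$ that would be observed if column $j$ were the confounder. Then $(\Omega_j,\mathbf Z)$ has the law of the data under $(j,\xi)$. The columns of $\mathbf Z$ are i.i.d., so the $\Omega_j$ are i.i.d.

Their common law $Q$ does not depend on $\xi$. Indeed, a treated unit has $(W,Y)$ uniform on $\{\pm1\}^2$. An untreated unit has $Y=0$ and a law of $W$ that does not involve $\xi$.

The bound (9) is uniform over $\mathcal F$, so it applies to the random function $D(\cdot,\mathbf Z)$. Let $p=\mathbb E\,Q\{D(\cdot,\mathbf Z)<0\}$, which does not depend on $\xi$. Then
$$\Big|\frac1d\sum_j\mathbb P_{j,\xi}(D<0)-p\Big|\le C\sqrt{N/d}\qquad\text{for }\xi=\pm1.$$
Success means $D<0$ when $\xi=1$, and $D>0$ when $\xi=-1$. Its probability, averaged over $(j,\xi)$, is therefore at most $\frac12+C\sqrt{N/d}$. Averaging over the treatments proves the displayed bound. Solving the benchmark requires $N\ge d/(36C^2)$, and hence $n\ge c\,md^{1/m}$.

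(b) We have $|e_{h_\pm}g_k|\le1$. Condition on $(A_i,W_i,Y_i,Z_{ij})_{i\le n}$. For either candidate, the terms of (3) with $k\ne j$ are then independent and centered, and each satisfies (8). For $h_\xi$, the term $k=j$ satisfies (8) unconditionally. By Chebyshev's inequality, with probability at least $7/8$,
$$\hat R(h_\xi)<4\sqrt d\,\tau^m\qquad\text{and}\qquad\hat R(h_{-\xi})>S_m(b)-4\sqrt d\,\tau^m,$$
where $b_i=e_{h_{-\xi}}(O_i)g_j(T_i)$.

Since $\mathbb Eb_i=\xi/4$, we have $|\bar b|\ge1/8$ with probability at least $1-64/n$. If $n\ge2048\,md^{1/m}$, then $5\tau\le1/8$ and $8\sqrt d\,\tau^m\le16^{-m}$. Lemma 8(ii) gives $S_m(b)\ge16^{-m}$. So $\hat R(h_\xi)<\hat R(h_{-\xi})$ with probability at least $7/8-1/64$.

(c) In the first stage, let $\hat j$ maximize $\sum_iA_iW_iZ_{ik}$ over $k$. In the second, output the sign of $\sum_iA_iY_iZ_{i\hat j}$. We have $\mathbb E[AWZ_k]=\frac14\mathbf 1\{k=j\}$ and $\mathbb E[AYZ_j]=\xi/4$. By Hoeffding's inequality, the failure probability is at most $2(d+1)e^{-n/128}$. ∎

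### A.4 The Gaussian benchmark

We use the Carbery–Wright inequality [27, Theorem 8]. If $q$ is a nonzero polynomial of degree at most $m$, and $P$ is uniform on a cube of any dimension, then
$$\mathbb P\Big(|q(P)|\le\lambda\sqrt{\mathbb E\,q(P)^2}\Big)\le Cm\,\lambda^{1/m}\qquad\text{for all }\lambda>0.\tag{10}$$

**Proof of Theorem 5.** Below, $C_m$ denotes constants depending only on $m$.

*Step 1: near-orthogonality.* The Fourier series of $\phi$ gives
$$\gamma(u)=\sum_{l\text{ odd}}\gamma_l\cos(lu),\qquad\gamma_l=\frac8{\pi^2l^2}e^{-l^2\sigma^2/2}.$$
Let $\rho=\sum_{l\ge1}e^{-l^2\sigma_m^2/2}$. We will choose $\sigma_m$ so that $\rho\le1$ is small. Then $|\gamma|\le\sum_l\gamma_l\le\rho$. Also, by its Fourier series, the law of $u+\sigma\eta$ modulo $2\pi$ is within total variation distance $\rho$ of uniform.

Define
$$\kappa(\theta,\theta')=\mathbb E[\gamma(\theta^\top Z)\gamma(\theta'^\top Z)]=\frac12\sum_{l,l'}\gamma_l\gamma_{l'}\Big(e^{-\|l\theta-l'\theta'\|^2/2}+e^{-\|l\theta+l'\theta'\|^2/2}\Big).$$
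If $\theta$ and $\theta'$ differ in $H$ coordinates, then $0\le\kappa\le\frac12(e^{-2H}+e^{-2(d-H)})$. For independent uniform $\theta,\theta'$, this gives
$$\mathbb E\,\kappa(\theta,\theta')\le\Big(\frac{1+e^{-2}}2\Big)^d\le e^{-d/2}.\tag{11}$$
All coefficients are nonnegative, so $\kappa(\theta,\theta)\ge\gamma_1^2/2$. For the same reason, the absolute ACE satisfies $\mathbb E\gamma(U)\ge\gamma_1e^{-1/2}/2$.

*Step 2: a coupling.* Fix $\xi$ and draw $\theta$ uniformly. It is independent of $\mathbf T=(T_1,\dots,T_n)$. Let $P_i^0=(\varepsilon_i,\phi_i^0)$ be i.i.d. uniform on $[-1,1]^2$ and independent of $(\theta,\mathbf T)$.

For treated units put $P_i=(Y_i,\phi(W_i))$. For untreated units put $P_i=P_i^0$. The function $\phi$ maps a uniform phase to a uniform point of $[-1,1]$. So, given $(\theta,\mathbf T)$, we can couple the treated units independently so that $\phi(W_i)\ne\phi_i^0$ with probability at most $\rho$.

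Let $\mu_i=A_i\gamma(\theta^\top Z_i)$, $\beta=(\xi,1)$ and $\tilde P_i=P_i-\mu_i\beta$. Given $(\theta,\mathbf T)$, the pairs $(\tilde P_i,P_i^0)$ are independent, bounded and centered, and
$$\mathbb E\|\tilde P_i-P_i^0\|^2\le4\rho.$$

Both residuals $e_{h_\pm}(O_i)$ are linear in $P_i$. Therefore
$$D=\hat R(h_+)-\hat R(h_-)=q(P):=\sum_{|I|\le m}\Big\langle B_I,\bigotimes_{i\in I}P_i\Big\rangle,$$
where the tensors $B_I$ depend only on $\mathbf T$. Put $\|B\|^2=\sum_I\|B_I\|^2$. By orthogonality,
$$\mathbb E[q(P^0)^2\mid\mathbf T]\ge3^{-m}\|B\|^2.\tag{12}$$

*Step 3: $q(P)$ is close to $q(P^0)$.* In $q(\tilde P)-q(P^0)$, terms with different $I$ are orthogonal. Within each term, replace the factors one at a time. This gives
$$\mathbb E\big[(q(\tilde P)-q(P^0))^2\mid\mathbf T\big]\le C_m\rho\|B\|^2.\tag{13}$$

Write $\mu_I=\prod_{i\in I}\mu_i$. For disjoint $I$ and $J$, let $B_{I,J}$ be the tensor $B_{I\cup J}$ contracted with $\beta$ in the slots $I$. Then
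$$q(P)-q(\tilde P)=\sum_J\Big\langle\sum_{I\ne\emptyset,\;I\cap J=\emptyset}\mu_IB_{I,J},\ \bigotimes_{i\in J}\tilde P_i\Big\rangle,$$
with sums restricted to $|I\cup J|\le m$. Given $(\theta,\mathbf T)$, terms with different $J$ are orthogonal.

Let $M$ be the matrix with entries $M_{I,I'}=\mathbb E_\theta[\mu_I\mu_{I'}]$, indexed by nonempty sets of size at most $m$. Averaging over $\theta$ gives
$$\mathbb E\big[(q(P)-q(\tilde P))^2\mid\mathbf T\big]\le C_m\|M\|_{\rm op}\sum_{I,J}\|B_{I,J}\|^2\le C_m\|M\|_{\rm op}\|B\|^2.\tag{14}$$

The diagonal entries of $M$ are at most $\rho^2$. For $I\ne I'$, write $M_{I,I'}^2$ using two independent copies $\theta,\theta'$, and average over $\mathbf T$. The expectation factors over units. A unit in the symmetric difference of $I$ and $I'$ contributes $\kappa(\theta,\theta')/2$, and every other factor has absolute value at most one. By (11), $\mathbb EM_{I,I'}^2\le e^{-d/2}$.

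The matrix has at most $n^m$ rows. Bounding its off-diagonal part by the Frobenius norm gives
$$\mathbb E\|M\|_{\rm op}\le\rho^2+n^me^{-d/4}\le2\rho\qquad\text{if }n\le\rho^{1/m}e^{d/(4m)}.\tag{15}$$

*Step 4: proof of (a).* If $B=0$, then $q(P)=q(P^0)$. Otherwise, the events $\{q(P)<0\}$ and $\{q(P^0)<0\}$ can differ only when $|q(P^0)|\le\lambda\|B\|$ or $|q(P)-q(P^0)|>\lambda\|B\|$. By (10), (12)–(15) and Chebyshev's inequality, this has probability at most
$$C_m\lambda^{1/m}+C_m\rho/\lambda^2.$$
Choose $\lambda$ small, and then $\sigma_m$ large, so that this is at most $1/10$. Set $c_m=\rho^{1/m}$.

The law of $q(P^0)$ does not depend on $\xi$. So the success probability, averaged over $\theta$ and $\xi$, is at most $\frac12+\frac1{10}<\frac23$. The claim about proper pairwise losses follows from Theorem 1(b).

*Step 5: proof of (b) and (c).* For (b), use the $K=2^d$ critics $g_{\theta'}=a\,\gamma(\theta'^\top z)/3$, which satisfy $|e_{h_\pm}g_{\theta'}|\le1$. The wrong candidate has
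$$\big|\mathbb E[e_{h_{-\xi}}g_\theta]\big|=\kappa(\theta,\theta)/3\ge\gamma_1^2/6.$$
Apply Theorem 3 with $\mathcal H=\{h_+,h_-\}$ and $\delta=1/6$. By Hoeffding's inequality, $\Delta_n=O(\sqrt{d/n})$ with probability at least $5/6$. For $n\ge C\,4^{d/m}$, the bound of Theorem 3 is then below $\gamma_1^2/6$. Hence $\hat R(h_{-\xi})>\hat R(h_\xi)$ with probability at least $2/3$.

For (c), let $\hat\theta_k$ be the sign of $\sum_iA_iW_iZ_{ik}$. Each summand has mean $\theta_k/2$ and sub-exponential norm $O(\sqrt{d+\sigma^2})$. By Bernstein's inequality, $\hat\theta=\theta$ with probability at least $5/6$ when $n\ge Cd\log d$.

Then output the sign of $\sum_iA_iY_i\gamma(\hat\theta^\top Z_i)$. With $\theta$ in place of $\hat\theta$, the summands are bounded and have mean $\xi\kappa(\theta,\theta)/2$. By Hoeffding's inequality, that sum has sign $\xi$ with probability at least $5/6$. A union bound completes the proof. ∎
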